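# Spectral Coding: Learning Deep Neural Networks That Cannot Be Pruned via the Second Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral theories of deep learning explain both compression and generalization by the degrees of freedom $\mathrm{Tr}[\Sigma(\Sigma+\lambda I)^{-1}]$ of the covariance matrices in the internal layers. This quantity charges for the total mass of the small eigenvalues, so it is uninformative when the spectrum has a wide bulk or a heavy tail. We show that the number of *labels* needed to learn a network is controlled by the second degrees of freedom $\mathrm{Tr}[\Sigma^2(\Sigma+\lambda I)^{-2}]$, which can be arbitrarily smaller. If they are of order $r_\ell$ in the $\ell$-th layer, then, given unlabeled inputs, a norm-bounded network of any width can be described with $\tilde O(\sum_\ell r_\ell^2r_{\ell+1})$ bits and learned at the corresponding fast rate. The description comes from a new procedure, *spectral coding*, which uses a few nodes to test a guess of a layer instead of using them to reconstruct it. We prove that the cubic order is optimal up to logarithms, and that a count of the large eigenvalues is not enough. We also exhibit networks that are learned from $\mathrm{polylog}(k)$ labels, although every accurate network has $\Omega(k)$ weights and $k$ labels are needed without unlabeled data.

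## 1 Introduction

Trained networks can often be made much smaller with little loss of accuracy, and this is a leading explanation of why they generalize [Arora et al., 2018]. Suzuki et al. [2020a] made the explanation quantitative. Their spectral pruning reduces each layer to a width close to its degrees of freedom, and the number of remaining parameters bounds the generalization error. The guiding intuition is that a layer is simple when few eigenvalues of its covariance are large.

The degrees of freedom do not quite express this intuition. Suppose that a layer has $r$ large eigenvalues and $m$ further eigenvalues equal to $1/m$. At a level $\lambda\gg 1/m$, its degrees of freedom are about $r+1/\lambda$, however small the further eigenvalues are. This is the worst value that a bounded trace allows, so the spectral information is lost. Such spectra are relevant in practice: outliers above a bulk [Papyan, 2020] and power laws with exponent near one [Agrawal et al., 2022] have both been reported. As we will see, the bulk can really prevent pruning. The question is whether it also prevents generalization.

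For a fixed kernel and a known input distribution it does not, because one can regress on the leading eigenfunctions. In a neural network, those eigenfunctions are learned and have to be paid for. Pruning pays for them by listing nodes that span them, and this is the step that the bulk makes expensive.

In this paper, we show that the leading eigenfunctions have a short description even when no small set of nodes spans them. Its length is governed by the second degrees of freedom, which in the example above are about $r+1/(m\lambda^2)$. The main results are the following.

- We give a coding theorem for one layer that needs no bound on the trace (Theorem 1). We extend it to deep networks, with polynomial dependence on the depth when the operator norms are normalized (Theorem 2).
- We derive a generalization error bound for the unpruned network and a fast learning rate, using unlabeled inputs (Theorem 3). For spectra made of outliers and a wide bulk, the rate improves from at best $n^{-1/2}$ to $\tilde O(1/n)$.
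- We show that the code length is optimal (Theorem 4), that it cannot be obtained by compression to a small network, and that the unlabeled inputs are necessary (Theorem 5).

## 2 Model Coding Problem and its Algorithm

We consider networks of depth $L\ge2$ given by
$$
\phi^{(1)}(x)=x,\qquad z^{(\ell)}=W^{(\ell)}\phi^{(\ell)}+b^{(\ell)},\qquad \phi^{(\ell+1)}=\eta\big(z^{(\ell)}+\zeta^{(\ell)}\big),\qquad f=z^{(L)}\in\mathbb R .
$$
The activation $\eta$ acts coordinatewise. The *offsets* $\zeta^{(\ell)}$ are fixed, known, bounded functions of $x$, and the usual network has $\zeta^{(\ell)}=0$. The choice $\zeta^{(1)}(x)=W_0x$ makes $W^{(1)}$ the displacement from an arbitrary initialization $W_0$. Higher offsets can carry the features of a frozen network.

Let $P$ be an input distribution, either a population or an empirical one, and let $\mathcal H=L_2(P)$. For a vector $\phi=(\phi_j)_j$ of functions, put $\|\phi\|^2=\sum_j\|\phi_j\|^2$. The covariance matrix $\Sigma=\mathrm E[\phi\phi^\top]$ has the same nonzero eigenvalues $\mu_1\ge\mu_2\ge\cdots$ as the operator $T_\phi=\sum_j\phi_j\otimes\phi_j$ on $\mathcal H$. We write $\Sigma^{(\ell)}$ for the covariance of $\phi^{(\ell)}$. Define
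$$
N_p(\lambda)=\sum_j\min\{1,\mu_j/\lambda\}^p,\qquad N_\infty(\lambda)=\#\{j:\mu_j>\lambda\},
$$
and write $N_p(\lambda;T)$ when the operator must be specified. The degrees of freedom of Suzuki et al. [2020a] are within a factor 2 of $N_1$. The *second degrees of freedom* $N_2$ are within a factor 4 of $\mathrm{Tr}[\Sigma^2(\Sigma+\lambda I)^{-2}]$.

Let $\Pi_U$ and $\Pi_U^\perp$ be the orthogonal projections onto a subspace $U\subset\mathcal H$ and onto its complement. We say that $U$ *captures $T$ at level $\lambda$* if $\|\Pi_U^\perp T\Pi_U^\perp\|_{\rm op}\le\lambda$. For $T=T_\phi$, this means
$$
\|\Pi_U^\perp(a^\top\phi)\|^2\le\lambda\|a\|^2\quad\text{for every weight vector } a. \tag{1}
$$
Spectral pruning finds such a subspace spanned by few nodes. We ask only that it belong to a short list, which may depend on $P$ but not on the network.

Throughout, $C$ and $c$ denote positive universal constants, and $\|\cdot\|_{\rm F}$ is the Frobenius or Hilbert–Schmidt norm.

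### 2.1 Algorithm Description

Suppose that every node is a multiple of an element of a finite *dictionary* $\mathcal D=\{h_1,\dots,h_D\}\subset\mathcal H$. Then $T_\phi$ belongs to
$$
\mathrm{cone}(\mathcal D)=\Big\{\sum_vc_v\,h_v\otimes h_v:\ c_v\ge0\Big\}.
$$
We discard zero elements and normalize $\|h_v\|=1$. An encoder knows $T\in\mathrm{cone}(\mathcal D)$, scaled so that $\|T\|_{\rm op}\le1$ and $\|T\|_{\rm F}^2\le r$. A decoder knows only $\mathcal D$ and $r$. Fix $\epsilon=10^{-5}$ and $s=\lceil4r/\epsilon^4\rceil$. We do not optimize constants.

**(i) The decoder's guess.** Let $\Omega=\{1,\dots,D\}\times\{0,\dots,6D\}$ and $h_{(v,i)}=(i/4)h_v$. A probability vector $w$ on $\Omega$ represents a wide layer with operator $T_w=\sum_\omega w_\omega h_\omega\otimes h_\omega$. The decoder keeps its guess in the compact convex set
$$
\mathcal C=\{w:\|T_w\|_{\rm F}^2\le r\}.
$$
It proposes the span $V_w$ of the eigenvectors of $T_w$ with eigenvalue above $\epsilon^2$.

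**(ii) The encoder's test.** A *test* is a set
$$
S=\{\omega\in\Omega:|\langle h_\omega,\theta\rangle|>1/10\}, \tag{2}
$$
where $\theta$ is a linear combination of at most $s$ dictionary elements. Let $\Phi(T)=\sum_j(\mu_j-1/8)_+$. The encoder accepts $V_w$ if
$$
\Phi(\Pi_{V_w}^\perp T\Pi_{V_w}^\perp)\le\Phi(T)/2. \tag{3}
$$
Otherwise, it sends a test on which the true layer has much more mass than the guess.

**(iii) Combination of guesses and tests.** Write $\mathrm{proj}(u)=\arg\min_{w\in\mathcal C}\mathrm{KL}(w\|u)$. The decoder starts from $w_0=\mathrm{proj}(\text{uniform})$. On receiving $S$, it sets
$$
w'\propto w_t\,e^{\mathbf 1_S},\qquad w_{t+1}=\mathrm{proj}(w'). \tag{4}
$$
Once a subspace is accepted, both parties project it out and start again. We call this procedure **spectral coding**.

## 3 Coding Accuracy Analysis and Generalization Error Bound

We first bound the code length, for one layer and then for a network. We then turn it into generalization error bounds. Let $\mathcal F$ be the set of networks that have given widths at most $m$, have given offsets, and satisfy the following.

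**Assumption 1.** The activation is 1-Lipschitz. We have $\|W^{(\ell)}\|_{\rm F}\le R_\ell$ for all $\ell$, where $R_\ell>0$, and $\|W^{(\ell)}\|_{\rm op}\le1$ for $\ell\ge2$. On the input domain, $\phi^{(\ell)}(x)$ and $z^{(\ell)}(x)$ have Euclidean norm at most $B$.

The condition on the operator norms is the usual normalization. Without it, the errors are multiplied by the products of the subsequent operator norms.

### 3.1 Approximation Error Analysis

**Theorem 1 (Code length of one layer).** *Let $\mathcal D$ be a finite nonempty subset of a Hilbert space, and let $r\ge1$ and $0<\lambda\le\Lambda$. Put $K=\log(2|\mathcal D|)$ and $\tau=\log(2r)\log(2\Lambda/\lambda)$. There is a list $\mathcal U$ of subspaces, each of dimension at most $Cr\tau$, such that*
$$
\log|\mathcal U|\le CK^2r\tau ,
$$
*and every $T\in\mathrm{cone}(\mathcal D)$ with $\|T\|_{\rm op}\le\Lambda$ and $N_2(\lambda;T)\le r$ is captured at level $\lambda$ by a member of $\mathcal U$.*

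The proof is in Appendix B, and Appendix A treats infinitely wide layers. For comparison, pruning names $O(N_1\log N_1)$ nodes and so costs about $KN_1$ bits. Theorem 1 replaces $N_1$ by $KN_2$.

The saving has a simple source. A test needs to be accurate only on the nodes, that is, in the seminorm $\|\theta\|_T=\langle\theta,T\theta\rangle^{1/2}$. In this seminorm the nodes have covariance $T^2$, so the cost of sampling them is governed by $\mathrm{Tr}[T^2]$ instead of $\mathrm{Tr}[T]$. Each test costs $O(Kr)$ bits, and a proposal is accepted after $O(K)$ tests.

For a deep network, fix $\lambda_\ell>0$ and $r_\ell\ge0$, and let
$$
\mathcal F(P)=\big\{f\in\mathcal F:\ N_\infty(\lambda_1;\Sigma^{(1)})\le r_1,\ \ N_2(\lambda_\ell;\Sigma^{(\ell)})\le r_\ell\ \ (2\le\ell\le L)\big\}.
$$
One can always take $r_1$ to be the input dimension. Define
$$
\delta_\ell=2\sum_{k<\ell}R_k\sqrt{\lambda_k},\qquad \delta=\delta_{L+1},\qquad \bar r_\ell=1+r_\ell+\frac{\delta_\ell^2}{\lambda_\ell},
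$$
$$
\Gamma=\log\Big(2+m+\max_\ell\big\{\bar r_\ell+B^2/\lambda_\ell+1/R_\ell\big\}\Big),\qquad H=\Gamma^8\sum_{\ell=1}^{L-1}\bar r_\ell^{\,2}\,\bar r_{\ell+1}.
$$

**Theorem 2 (Code length via the second degrees of freedom).** *For every $P$ there is a codebook $\mathcal G(P)\subset L_2(P)$ with $\log|\mathcal G(P)|\le CH$ such that each $f\in\mathcal F(P)$ has a codeword $f^\sharp\in\mathcal G(P)$ with*
$$
\|f-f^\sharp\|\le\delta .
$$
*If the offsets vanish and $\eta$ is positively homogeneous, as ReLU is, then one codebook serves all widths and $m$ can be replaced by $1$ in $\Gamma$.*

The proof is in Appendix C. If $R_\ell=R$ and $\lambda_\ell=\lambda$, then $\delta=2LR\sqrt\lambda$ and $\bar r_\ell\le1+r_\ell+4L^2R^2$. The traces of the covariances enter only through $\log B$.

### 3.2 Generalization Error Analysis

We observe $n$ labeled examples and $n_u$ unlabeled inputs, all independent and from the same distribution, whose input marginal is $P_X$. Let $\hat P$ be the empirical distribution of all $n+n_u$ inputs.

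For a loss $\psi$, let $\Psi$ be the expected error and $\hat\Psi$ the error on the $n$ labeled examples. Let $\Psi_{\rm all}$ be the average error on all $n+n_u$ examples, including their unobserved labels, and put
$$
\mathrm{dev}=\sup_{f\in\mathcal F}\{\Psi(f)-\Psi_{\rm all}(f)\}.
$$
Any uniform convergence bound for $\mathcal F$ controls $\mathrm{dev}$ at sample size $n+n_u$. For fixed widths, it therefore tends to zero as $n_u\to\infty$ without any further labels.

**Theorem 3 (Generalization error of the unpruned network).**

*(i) Suppose that $\psi$ takes values in $[0,1]$ and is $\rho$-Lipschitz in the prediction. For $t>0$, with probability at least $1-e^{-t}$, every $f\in\mathcal F(\hat P)$ and its codeword $f^\sharp\in\mathcal G(\hat P)$ satisfy*
$$
\Psi(f)\le\hat\Psi(f^\sharp)+\rho\delta+\sqrt{\frac{CH+t}{2n}}+\mathrm{dev}.
$$

*(ii) Suppose that $|y|\le1$ and $n_u\ge nB^4\sum_\ell\lambda_\ell^{-2}$, and let $f^{\rm o}(x)=\mathrm E[y\mid x]$. There is an estimator $\check f$, not depending on the unknown distribution, such that*
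$$
\mathrm E\|\check f-f^{\rm o}\|^2_{L_2(P_X)}\le2\inf_{f\in\mathcal F(P_X)}\|f-f^{\rm o}\|^2_{L_2(P_X)}+4\delta^2+\frac{CH}{n}.
$$

The proof is in Appendix D. In part (i), the spectra are computed from observed inputs, and the left side concerns the original network. A union bound over a grid allows $r_\ell$ and $\lambda_\ell$ to be chosen after training.

Two cases of part (ii), with $f^{\rm o}\in\mathcal F$, show what is gained.

*Outliers and a bulk.* Suppose that each layer has $r$ arbitrary eigenvalues and a bulk of unit mass spread evenly over at least $n^2$ directions. At $\lambda=1/n$ we have $N_2\le r+1$, so for $R_\ell=R$ the risk is
$$
\tilde O\big(L(1+r+L^2R^2)^3/n\big).
$$
In contrast, $N_1(\lambda)\ge\min\{n^2,1/\lambda\}$. Even a bound of the form $\lambda+N_1(\lambda)/n$ is then at least of order $n^{-1/2}$.

*Heavy tails.* Let $L=2$, $x\in\mathbb R^d$ and $R_2=1$. Suppose that the hidden layer satisfies $\mu_j\le j^{-\beta}$ with $\beta>1/2$, so that $N_2(\lambda)=O_\beta(\lambda^{-1/\beta})$. Taking $\lambda_1=\lambda_2/R_1^2$ and optimizing $\lambda_2$ gives the risk
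$$
\tilde O_\beta\big((d^2/n)^{\beta/(\beta+1)}\big).
$$
For $\beta>1$, this is the classical exponent for a known kernel [Caponnetto and De Vito, 2007]. Here the kernel is learned, and the rate persists for $1/2<\beta\le1$, where $N_1$ can diverge with the width.

## 4 Relation to Existing Work

The closest results are those of Suzuki [2018] and Suzuki et al. [2020a]. They use the sampling theorem of Bach [2017] to obtain complexities of order $\sum_\ell N_1(\lambda_\ell;\Sigma^{(\ell)})N_1(\lambda_{\ell+1};\Sigma^{(\ell+1)})$. Suzuki et al. [2020b] transferred this approach to uncompressed networks under spectral decay. Spectral coding is the cheaper way to describe layer $\ell+1$ when its ratio $N_1/N_2$ exceeds about $\bar r_\ell$. Otherwise pruning is cheaper, and the proof of Theorem 2 allows the choice to be made layer by layer.

Li and Xu [2026] give bounds through the effective dimensions of the learned features, multiplied by the widths. The norm-based bounds of Golowich et al. [2018] and Shamir [2026] are free of the width and need no unlabeled data, but they do not exploit the hidden spectra. In particular, Shamir's covers under operator and Frobenius norm constraints have logarithmic size of order $\delta^{-4}$, whereas ours is polylogarithmic in $1/\delta$ when the $r_\ell$ stay bounded. Wang et al. [2026] obtain polylogarithmic widths for analytic activations, with an exponent equal to the input dimension.

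Theorem 1 is also a result on kernel learning. Earlier bounds in that area use bounds on the diagonals of the kernels [Srebro and Ben-David, 2006] or tail sums of their eigenvalues [Cortes et al., 2013]. Both are quantities of trace type. The second degrees of freedom are familiar as the variance of ridge regression with *fixed* features [Hsu et al., 2012; Bach, 2013]. We know of no earlier result in which they control the cost of choosing the features.

Several ingredients of the proofs are standard. Lemma 1 uses Maurey's sampling method [Pisier, 1981]. Describing a distribution by a short sequence of tests and multiplicative updates follows Trevisan et al. [2009] and Hardt and Rothblum [2010]. Covers that depend on the input distribution go back to Benedek and Itai [1991], and Balcan and Blum [2010] used them with unlabeled data. The estimator in Theorem 3(ii) is a progressive mixture [Yang and Barron, 1999]. The new step is Lemma 2: whenever the guess fails, a test built from $O(N_2)$ nodes detects the failure with constant advantage.

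## 5 Lower Bounds and Examples

### 5.1 Eigenvalue Distribution and Code Length

**Theorem 4 (Optimality).** *Let $\Delta,r,k$ be positive integers and $d=2\Delta$. There are a distribution $P$ on the unit sphere of $\mathbb R^d$, a number $\mu\ge2\Delta^{-1}(rk)^{-6}$, and at least $\exp(r\Delta k/8)$ ReLU networks with $L=2$ and no offsets, with the following properties.*

1. *The norms $\|W^{(1)}\|_{\rm F}$, $\|b^{(1)}\|$ and $\|W^{(2)}\|_{\rm F}$ are at most $1$.*
2. *The nonzero spectrum of the hidden covariance consists of $r$ copies of $\mu$ and $r\Delta(k-1)$ copies of $\mu/\Delta$.*
3. *Any two of the networks are at squared $L_2(P)$ distance at least $\mu/2$.*

*Suppose also that $\mu\le1/2$ and that $y\in\{\pm1\}$ has one of these networks as its conditional mean. Then an estimator with risk at most $\mu/16$ for all of them needs $n\ge(r\Delta k/16-1)/\mu$ labels, even if it knows $P$.*

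The proof is in Appendix E. To compare it with Theorem 2, put $A=130$ and $\lambda_1=\lambda_2=\lambda=\mu/A$. Then $\delta=4\sqrt\lambda$, and the networks are more than $2\delta$ apart. Moreover,
$$
N_p(\lambda)\le r+r\Delta k(A/\Delta)^p .
$$

- For large $d$ and $k=\lfloor\Delta/A^2\rfloor$, we have $N_2\le2r$, and every codebook needs $c\,d^2r$ bits. Since $\Gamma=O(\log(rd))$, the order $r_1^2r_2$ in Theorems 2 and 3(ii) is optimal up to logarithms.
- For $p>2$ and $k=\lfloor\Delta^{p-1}/A^p\rfloor$, we have $N_p\le2r$, and $\Omega_p(d^pr)$ bits are needed. So our bounds are false if $N_2$ is replaced by any $N_p$ with $p>2$.
- For $\Delta=A$, $r=1$ and $k\to\infty$, only one eigenvalue exceeds $\lambda$, yet $c\lambda^{-1/6}$ bits are needed in a fixed dimension. So a count of the large eigenvalues does not suffice.

The exponent in the heavy-tailed example is also optimal. Take $\Delta=k=1$ and rescale the first layer so that $\mu=r^{-\beta}$. The same argument then shows that risk $\mu/16$ requires $\Omega(r^{1+\beta})$ labels.

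### 5.2 Networks That Cannot Be Compressed

**Theorem 5 (Separation from compression).**

*(i) For each integer $k\ge2$ there is a family of distributions on $\{\pm1\}^d\times\{\pm1\}$, with $d=10k^8$, with the following properties.*

- *Each has a two-layer ReLU network with squared error at most $k^{-3}$ whose hidden layer satisfies $N_2(1/k)\le2$ and $N_1(1/k)\ge k^2/2$. These networks share one frozen first weight matrix.*
- *With $\mathrm{poly}(k,n)$ unlabeled inputs, the estimator of Theorem 3 has expected classification error at most $C/k+C\log^8(k)/n$.*
- *For each distribution, every classifier that reads at most $k/5$ coordinates has error at least $1/4$. This includes every network with at most $k/5$ nonzero weights, frozen weights included.*
- *Every learner that sees fewer than $k$ examples in total has expected error at least $1/4$ on some member of the family.*

*(ii) For each $m\ge3$ there are a distribution on the unit sphere of $\mathbb R^3$, a level $\lambda\ge m^{-6}$, and a two-layer ReLU network $f$ of width $m$, with no offsets and with the norm bounds of Theorem 4, such that $N_2(\lambda)\le2$. Every linear combination of $s\le m/2$ of its hidden nodes is at squared distance at least $\lambda\sqrt m/(4(s+1))$ from $f$.*

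The proof is in Appendix E. Part (i) uses a classical model of rare and weak features [Ingster et al., 2009], in which a benefit of unlabeled data is known [Azar and Nadler, 2024]. Its role here is to show that the class of Theorem 3 contains functions for which no small network exists. Part (ii) shows that node pruning already fails for ordinary networks in dimension three.

## 6 Conclusion

The size to which a network can be pruned and the number of labels needed to learn it depend on different features of its hidden spectra. Pruning can be forced to pay for the sum of the small eigenvalues. With unlabeled data, learning pays at most for the sum of their squares, and the resulting cubic complexity is optimal up to logarithms.

The results are statistical: our estimator searches a large codebook, and we make no claim about gradient descent. It remains open whether the code length of a layer is at most $K^{O(p)}N_p$, up to logarithms, for each fixed $p>2$.

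# Appendix

## A Extension to Infinitely Wide Layers

In a mean-field model, a layer is a probability measure $\nu$ on nodes, with operator $T_\nu=\int h\otimes h\,d\nu(h)$. A density ratio can then take the place of the dictionary size, and the input dimension disappears.

**Corollary 1.** *Let $\pi$ be a probability measure on the unit ball of a separable Hilbert space. Let $K,r\ge1$ and $0<\lambda\le1$. The set*
$$
\Big\{\int a(h)\,h\,d\nu(h):\ \nu\le e^K\pi,\ \ N_2(\lambda;T_\nu)\le r,\ \ \|a\|_{L_2(\nu)}\le1\Big\}
$$
*has a $2\sqrt\lambda$-cover of logarithmic size at most $C(K+\log(2/\lambda))^2\,r\log(2r)\log(2/\lambda)$.*

*Proof.* Draw $h_1,\dots,h_D$ independently from $\pi$, where $D=\lceil4e^{2K}/\lambda^2\rceil$. By symmetrization and the contraction inequality, some draw satisfies
$$
\sup_{\|\Theta\|_{\rm F}\le1}\Big\{\int\langle h,\Theta h\rangle_+\,d\pi-\frac1D\sum_v\langle h_v,\Theta h_v\rangle_+\Big\}\le\frac2{\sqrt D}.
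$$
The empirical average is the support function of the compact convex set $Z=\{D^{-1}\sum_vt_vh_v\otimes h_v:0\le t_v\le1\}$. The integral is at least $\mathrm{Tr}[\Theta e^{-K}T_\nu]$ whenever $\nu\le e^K\pi$. By separation, each such $T_\nu$ is within Hilbert–Schmidt distance $\lambda$ of some $T'\in e^KZ$.

Then $\|T'\|_{\rm op}\le2$, and Lemma 3(a) below gives $N_2(\lambda;T')\le4r$. Theorem 1 provides a subspace $U$ that captures $T'$ at level $\lambda$, and hence captures $T_\nu$ at level $2\lambda$. By Cauchy–Schwarz, $\int a(h)h\,d\nu$ has norm at most $1$ and is within $\sqrt{2\lambda}$ of $U$. It remains to take a $\sqrt\lambda$-net of the unit ball of each $U$ in the list. The two errors are orthogonal, so the total is at most $\sqrt{3\lambda}$. ∎

## B Proof of Theorem 1

### B.1 Preparation of lemmas

**Lemma 1 (Sparse tests).** *Let $T\in\mathrm{cone}(\mathcal D)$ and $\epsilon>0$, and let $s\ge\|T\|_{\rm F}^2/\epsilon^4$ be a positive integer. For every $\theta^*\in\mathcal H$, some linear combination $\theta$ of at most $s$ dictionary elements satisfies $\|\theta-\theta^*\|_T\le\epsilon\|\theta^*\|$.*

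*Proof.* Put $u=(T+\epsilon^2I)^{-1}\theta^*$. Since $\sqrt\mu/(\mu+\epsilon^2)\le1/(2\epsilon)$ for $\mu\ge0$,
$$
\|u\|_T\le\frac{\|\theta^*\|}{2\epsilon},\qquad \|\theta^*-Tu\|_T=\epsilon^2\|u\|_T\le\frac\epsilon2\|\theta^*\|.
$$
Write $T=\sum_vc_vh_v\otimes h_v$. Then $Tu=\sum_vg_v$ with $g_v=c_v\langle h_v,u\rangle h_v$. By Cauchy–Schwarz,
$$
\gamma:=\sum_v\|g_v\|_T\le\Big(\sum_vc_v\langle h_v,u\rangle^2\Big)^{1/2}\Big(\sum_vc_v\langle h_v,Th_v\rangle\Big)^{1/2}=\|u\|_T\|T\|_{\rm F}.
$$
If $\gamma=0$, take $\theta=0$. Otherwise, draw $s$ indices independently with probabilities $\|g_v\|_T/\gamma$, and let $\theta$ be the average of the corresponding vectors $\gamma g_v/\|g_v\|_T$. Then
$$
\mathrm E\|\theta-Tu\|_T^2\le\gamma^2/s\le\epsilon^2\|\theta^*\|^2/4 .
$$
Some draw attains this bound, and the triangle inequality finishes the proof. ∎

For the next lemma we use the notation of Section 2.1.

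**Lemma 2 (A failed guess is detected).** *Let $T\in\mathrm{cone}(\mathcal D)$ satisfy $\|T\|_{\rm op}\le1$, $\|T\|_{\rm F}^2\le r$ and $\Phi(T)\ge1/8$. There is $q\in\mathcal C$ with the following property. For every $w\in\mathcal C$ that violates (3), some test $S$ satisfies*
$$
q(S)-2w(S)\ge\epsilon .
$$

*Proof.* **Construction of $q$.** Write $T=\sum_vc_vh_v\otimes h_v$, keeping only the indices with $c_v>0$. Define $G$ on the coordinate vectors by $Ge_v=\sqrt{c_v}\,h_v$, so that $T=GG^*$. Let $M$ be the positive part of the matrix $G^*G-I/8$, and write $\Phi=\Phi(T)=\mathrm{Tr}[M]$. Define the probability vector
$$
p_v=\frac12\Big(\frac{M_{vv}}{\Phi}+\frac{c_v}{\mathrm{Tr}[T]}\Big).
$$
We have $M_{vv}\le c_v\le1$ and $1/8\le\Phi\le\mathrm{Tr}[T]\le D$. Hence $1/8\le c_v/p_v\le2D$. The integer $i_v=\lfloor4\sqrt{c_v/p_v}\rfloor$ therefore lies in $[1,6D]$ and satisfies
$$
\tfrac12\sqrt{c_v/p_v}\le i_v/4\le\sqrt{c_v/p_v}. \tag{5}
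$$
Let $q$ give mass $p_v$ to $(v,i_v)$. By (5), $0\preceq T_q\preceq T$, so $q\in\mathcal C$.

**A direction that the guess misses.** Suppose that $w\in\mathcal C$ violates (3). Put $\Pi=\Pi^\perp_{V_w}$, and let $X$ be the spectral projection of $G^*\Pi G$ for the eigenvalues above $1/8$. Since $G^*\Pi G-I/8\preceq G^*G-I/8\preceq M$,
$$
\Phi/2<\Phi(\Pi T\Pi)=\mathrm{Tr}[X(G^*\Pi G-I/8)]\le\mathrm{Tr}[XM].
$$
Let $\xi$ be a vector of independent uniform signs, and put $a=M^{1/2}\xi/\sqrt\Phi$. Then
$$
\mathrm E\|a\|^2=1,\qquad \mathrm E\langle a,Xa\rangle\ge\tfrac12,\qquad \mathrm E\,a_v^4\le3(M_{vv}/\Phi)^2\le12p_v^2. \tag{6}
$$
Put $\theta^*=\Pi G(G^*\Pi G)^+Xa$, where $+$ denotes the pseudoinverse. Then $G^*\theta^*=Xa$ and $\|\theta^*\|^2\le8\|a\|^2$. Since $\theta^*\perp V_w$, we also have $\|\theta^*\|_{T_w}\le\epsilon\|\theta^*\|\le3\epsilon\|a\|$.

**Making the direction sparse.** The operator $T+T_w$ belongs to $\mathrm{cone}(\mathcal D)$, and $\|T+T_w\|_{\rm F}^2\le4r$. For each $\xi$, Lemma 1 gives an $s$-term combination $\theta$ with $\|\theta-\theta^*\|_{T+T_w}\le3\epsilon\|a\|$. With $b=G^*\theta$, it follows that
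$$
\|b-Xa\|\le3\epsilon\|a\|,\qquad \|\theta\|_{T_w}\le6\epsilon\|a\|. \tag{7}
$$
Let $S$ be the test (2) defined by $\theta$. By Markov's inequality and (7),
$$
\mathrm E\,w(S)\le100\,\mathrm E\|\theta\|_{T_w}^2\le3600\epsilon^2. \tag{8}
$$

**The true layer gives the test constant mass.** By (6) and (7), $\mathrm E\langle a,b\rangle\ge2/5$ and $\mathrm E\|b\|^2\le2$. Let $J=\{v:|b_v|>\sqrt{p_v}/5\}$. The indices outside $J$ contribute at most $\|a\|/5$ to $\langle a,b\rangle$. Hölder's inequality with exponents $2,4,4$ therefore gives
$$
\frac15\le\mathrm E\sum_{v\in J}a_vb_v\le\big(\mathrm E\|b\|^2\big)^{1/2}\Big(\mathrm E\sum_v\frac{a_v^4}{p_v}\Big)^{1/4}\big(\mathrm E\,p(J)\big)^{1/4}\le\big(48\,\mathrm E\,p(J)\big)^{1/4}.
$$
Thus $\mathrm E\,p(J)\ge1/30000$. For $v\in J$, (5) gives
$$
|\langle h_{(v,i_v)},\theta\rangle|=\frac{i_v}{4}\frac{|b_v|}{\sqrt{c_v}}\ge\frac{|b_v|}{2\sqrt{p_v}}>\frac1{10}.
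$$
Hence $q(S)\ge p(J)$. Together with (8),
$$
\mathrm E[q(S)-2w(S)]\ge1/30000-7200\epsilon^2\ge\epsilon ,
$$
so some value of $\xi$ gives the required test. ∎

**Lemma 3 (Stability).** *For positive Hilbert–Schmidt operators $T,T'$, and for vectors of functions $\phi,\tilde\phi$ of equal length,*

*(a) $N_2(\lambda;T')^{1/2}\le N_2(\lambda;T)^{1/2}+\|T-T'\|_{\rm F}/\lambda$;*

*(b) $N_2(\lambda;T_{\tilde\phi})\le8N_2(\lambda;T_\phi)+8\|\phi-\tilde\phi\|^2/\lambda$.*

*Proof.* Mirsky's inequality states that the $\ell_2$ distance between the ordered singular values of two operators is at most their Hilbert–Schmidt distance. Part (a) follows because $\mu\mapsto\min\{1,\mu/\lambda\}$ is $1/\lambda$-Lipschitz.

For (b), let $\sigma_j$ and $\tilde\sigma_j$ be the singular values of the maps $a\mapsto a^\top\phi/\sqrt\lambda$ and $a\mapsto a^\top\tilde\phi/\sqrt\lambda$. Then
$$
\min\{1,\tilde\sigma_j\}^4\le\big(\min\{1,\sigma_j\}+\min\{1,|\sigma_j-\tilde\sigma_j|\}\big)^4\le8\min\{1,\sigma_j\}^4+8(\sigma_j-\tilde\sigma_j)^2 .
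$$
Sum over $j$ and apply Mirsky's inequality. ∎

### B.2 Proof of Theorem 1

**Length of one run.** Let $T$ and $q$ be as in Lemma 2. Projection onto the convex set $\mathcal C$ does not increase the divergence from a member of $\mathcal C$ [Csiszár, 1975]: $\mathrm{KL}(q\|\mathrm{proj}(u))\le\mathrm{KL}(q\|u)$. In particular, $\mathrm{KL}(q\|w_0)\le\log|\Omega|$.

Whenever (3) fails, let the encoder send the test given by Lemma 2. By (4),
$$
\mathrm{KL}(q\|w_{t+1})\le\mathrm{KL}(q\|w_t)-q(S)+\log\big(1+(e-1)w_t(S)\big)\le\mathrm{KL}(q\|w_t)-\epsilon .
$$
So (3) holds after at most $\epsilon^{-1}\log|\Omega|\le CK$ tests.

**Number of outcomes of one run.** There are at most $D^s$ choices of the elements that appear in $\theta$. For a fixed choice, the sets $\{\omega:\langle h_\omega,\theta\rangle>1/10\}$ are traces of halfspaces in dimension $s$. By Sauer's lemma, there are at most $(|\Omega|+1)^{s+1}$ of them. A test is a union of two such sets, so there are at most $\exp(CrK)$ tests.

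The accepted subspace is determined by the sequence of tests. It therefore belongs to a list of size $\exp(CrK^2)$ that depends only on $\mathcal D$ and $r$. It is contained in $\mathrm{span}(\mathcal D)$, and its dimension is at most $r/\epsilon^4$ because $w\in\mathcal C$. We add $\{0\}$ to the list.

**Iteration.** Now let $T$ be as in Theorem 1. Suppose that $U$ captures $T$ at a level $u\ge\lambda$, and put $T_U=\Pi_U^\perp T\Pi_U^\perp/u$. This operator belongs to $\mathrm{cone}(\Pi_U^\perp\mathcal D)$. By the min–max principle, its $j$-th eigenvalue is at most $\min\{1,\mu_j/u\}$. Using $(x-1/8)_+\le2x^2$, we obtain
$$
\|T_U\|_{\rm op}\le1,\qquad \|T_U\|_{\rm F}^2\le N_2(\lambda;T)\le r,\qquad \Phi(T_U)\le2r .
$$

If $\Phi(T_U)\ge1/8$, perform one run with the dictionary $\Pi_U^\perp\mathcal D$. It returns a subspace $V\subset U^\perp$ with $\Phi(T_{U+V})\le\Phi(T_U)/2$. Otherwise, take $V=\{0\}$. Replace $U$ by $U+V$, which still captures $T$ at level $u$.

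After $\lceil\log_2(16r)\rceil$ such steps we have $\Phi(T_U)\le1/8$, and hence $\|T_U\|_{\rm op}\le1/4$. Thus $U$ now captures $T$ at level $u/4$.

Start with $U=\{0\}$ and $u=4^i\lambda$, where $i=\lceil\log_4(\Lambda/\lambda)\rceil$. Level $\lambda$ is reached in at most $C\tau$ steps. Each step adds at most $Cr$ dimensions, chosen from a list of size $\exp(CrK^2)$ that is determined by the earlier choices. Let $\mathcal U$ be the set of all possible final subspaces. ∎

## C Proof of Theorem 2

Fix $f\in\mathcal F(P)$. We construct vectors $\tilde\phi^{(\ell)}$ and subspaces $U_\ell$ containing the constants such that
$$
\|\phi^{(\ell)}-\tilde\phi^{(\ell)}\|\le\delta_\ell,\qquad \dim U_\ell\le C\bar r_\ell\Gamma^2,\qquad U_\ell\text{ captures }T_{\tilde\phi^{(\ell)}}\text{ at level }\lambda_\ell. \tag{9}
$$
Only the subspaces are encoded.

**The input layer.** Take $\tilde\phi^{(1)}=\phi^{(1)}$. Let $U_1$ be spanned by the constants and by the eigenfunctions of $T_{\phi^{(1)}}$ with eigenvalue above $\lambda_1$. This subspace depends only on $P$.

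**Rounding the preactivations.** Assume (9) for layer $\ell$. Apply (1) to each row of $W^{(\ell)}$. With projections taken coordinatewise,
$$
\|\Pi_{U_\ell}^\perp z^{(\ell)}\|\le\|W^{(\ell)}(\phi^{(\ell)}-\tilde\phi^{(\ell)})\|+\|\Pi_{U_\ell}^\perp W^{(\ell)}\tilde\phi^{(\ell)}\|\le\delta_\ell+R_\ell\sqrt{\lambda_\ell}.
$$
For $\ell=1$ the first term is zero, so no bound on $\|W^{(1)}\|_{\rm op}$ is needed.

Fix a net $\mathcal N_\ell$ of the ball of radius $B$ in $U_\ell$, with mesh $R_\ell\sqrt{\lambda_\ell/m}$, that depends only on $U_\ell$. By the volume bound, we can take $\log|\mathcal N_\ell|\le C\bar r_\ell\Gamma^3$. Round each $\Pi_{U_\ell}z_j^{(\ell)}$ to a nearest $\tilde z_j\in\mathcal N_\ell$. Then
$$
\|z^{(\ell)}-\tilde z\|\le\delta_\ell+2R_\ell\sqrt{\lambda_\ell}=\delta_{\ell+1}. \tag{10}
$$

**The next subspace.** For $\ell<L$, put $\tilde\phi^{(\ell+1)}=\eta(\tilde z+\zeta^{(\ell)})$. By (10), it is within $\delta_{\ell+1}$ of $\phi^{(\ell+1)}$. Its coordinates belong to the dictionary
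$$
\mathcal D_\ell=\{\eta(u+\zeta_j^{(\ell)}):u\in\mathcal N_\ell,\ j\text{ a node of layer }\ell+1\}.
$$
This dictionary is determined by $U_\ell$ and satisfies $\log(2|\mathcal D_\ell|)\le C\bar r_\ell\Gamma^3$. By Lemma 3(b) and Assumption 1,
$$
N_2(\lambda_{\ell+1};T_{\tilde\phi^{(\ell+1)}})\le8\bar r_{\ell+1},\qquad \|T_{\tilde\phi^{(\ell+1)}}\|_{\rm op}\le(B+\delta_{\ell+1})^2\le2B^2+2\bar r_{\ell+1}\lambda_{\ell+1}.
$$
Theorem 1 therefore applies with $\tau\le C\Gamma^2$. After adding the constants, we obtain $U_{\ell+1}$ satisfying (9). Given $U_\ell$, the logarithm of the number of choices is at most
$$
C(\bar r_\ell\Gamma^3)^2\,\bar r_{\ell+1}\Gamma^2=C\,\Gamma^8\,\bar r_\ell^{\,2}\,\bar r_{\ell+1}.
$$

**The output.** For $\ell=L$, take $f^\sharp=\tilde z\in\mathcal N_L$. By (10), $\|f-f^\sharp\|\le\delta$. Let $\mathcal G(P)$ be the union of the nets $\mathcal N_L$ over all possible sequences $(U_2,\dots,U_L)$. Then $\log|\mathcal G(P)|\le CH$. If $\mathcal F(P)$ is empty, take $\mathcal G(P)=\{0\}$.

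**Removing the width.** Suppose that $\eta$ is positively homogeneous and the offsets vanish. For $\ell<L$, let $\mathcal N_\ell$ instead be a net of the unit sphere of $U_\ell$ with mesh $R_\ell\sqrt{\lambda_\ell}/B$. Round the direction of each $\Pi_{U_\ell}z_j^{(\ell)}$ and keep its norm. Since $\|z^{(\ell)}\|\le B$, inequality (10) still holds.

Each coordinate of $\tilde\phi^{(\ell+1)}$ is now a nonnegative multiple of an element of $\mathcal D_\ell=\{\eta(u):u\in\mathcal N_\ell\}$. Thus $T_{\tilde\phi^{(\ell+1)}}\in\mathrm{cone}(\mathcal D_\ell)$, and the argument proceeds as before. The output layer has one coordinate, so mesh $R_L\sqrt{\lambda_L}$ suffices there. No step depends on the widths. ∎

## D Proof of Theorem 3

**Part (i).** Condition on the multiset of all $n+n_u$ input–label pairs. This fixes $\mathcal G(\hat P)$, and the labeled examples are a uniform sample without replacement from the multiset. By Hoeffding's inequality and a union bound, with probability at least $1-e^{-t}$,
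$$
\Psi_{\rm all}(g)\le\hat\Psi(g)+\sqrt{(CH+t)/(2n)}\qquad\text{for all }g\in\mathcal G(\hat P).
$$
For $f\in\mathcal F(\hat P)$, Theorem 2 and the Lipschitz property give
$$
\Psi(f)\le\Psi_{\rm all}(f)+\mathrm{dev}\le\Psi_{\rm all}(f^\sharp)+\rho\delta+\mathrm{dev}.
$$
Combining the two inequalities proves the claim.

**Part (ii).** We first define the estimator. To predict at a new input $x_{n+1}$, let $Q$ be the empirical distribution of $x_1,\dots,x_{n+1}$ and the unlabeled inputs. Let $\mathcal G$ be the codebook of Theorem 2 for $Q$ with the parameters $(2\lambda_\ell,2r_\ell+2)$, clipped to $[-1,1]$. Then $\log|\mathcal G|\le CH$, and the covering radius before clipping is $\sqrt2\,\delta$.

For $0\le i\le n$, let $g_i$ be the average of the functions $g\in\mathcal G$ with weights proportional to $\exp(-\frac18\sum_{j\le i}(y_j-g(x_j))^2)$. Define
$$
\check f(x_{n+1})=\frac1{n+1}\sum_{i=0}^ng_i(x_{n+1}).
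$$

Next we bound the approximation error. Fix $f\in\mathcal F(P_X)$, and let $\hat\Sigma^{(\ell)}$ be its covariances under $Q$. Since $\mathrm E\|\hat\Sigma^{(\ell)}-\Sigma^{(\ell)}\|_{\rm F}^2\le B^4/n_u$, with probability at least $1-1/n$ we have $\|\hat\Sigma^{(\ell)}-\Sigma^{(\ell)}\|_{\rm F}\le\lambda_\ell$ for all $\ell$.

On this event, Weyl's inequality and Lemma 3(a) show that $f\in\mathcal F(Q)$ for the enlarged parameters. Let $g^*\in\mathcal G$ be closest to $f^{\rm o}$ in $L_2(Q)$. Clipping cannot increase the distance to $f^{\rm o}$, so
$$
\mathrm E\|g^*-f^{\rm o}\|_{L_2(Q)}^2\le2\|f-f^{\rm o}\|_{L_2(P_X)}^2+4\delta^2+4/n. \tag{11}
$$

Finally we bound the estimation error. The map $u\mapsto\exp(-(y-u)^2/8)$ is concave on $[-1,1]$ when $|y|\le1$. The regret bound for exponential weights [Cesa-Bianchi and Lugosi, 2006, Section 3.3] therefore gives, for every sequence of examples,
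$$
\sum_{i=0}^n(y_{i+1}-g_i(x_{i+1}))^2\le\sum_{i=0}^n(y_{i+1}-g^*(x_{i+1}))^2+8\log|\mathcal G|.
$$
Given all the inputs and the earlier labels, $y_{i+1}$ has mean $f^{\rm o}(x_{i+1})$. Moreover, $g^*$ depends only on $Q$, which is symmetric in the inputs. Taking expectations yields
$$
\frac1{n+1}\sum_{i=0}^n\mathrm E\big(g_i(x_{i+1})-f^{\rm o}(x_{i+1})\big)^2\le\mathrm E\|g^*-f^{\rm o}\|_{L_2(Q)}^2+\frac{CH}{n+1}.
$$
Exchanging the examples with indices $i+1$ and $n+1$ changes neither $Q$ nor $g_i$. Hence $x_{i+1}$ may be replaced by $x_{n+1}$ in each term on the left. Jensen's inequality and (11) complete the proof. ∎

## E Proofs of Theorems 4 and 5

### E.1 Proof of Theorem 4

**The inputs.** Split $\mathbb R^d$ into $\Delta$ orthogonal planes. Place $q=2rk$ equally spaced points on the unit circle of each plane, and let $P$ be uniform on these $\Delta q$ points. Put $\kappa=1-\cos(2\pi/q)\ge8/q^2$.

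Group the points of each circle into pairs. A word $\sigma\in\{0,1\}^{r\Delta k}$ selects one point from each pair. Let $Z_\sigma$ be the selected set. On each circle, divide the selected points into $r$ numbered groups of size $k$.

**The networks.** Choose a group number, and choose one point $x_t$ from that group on each circle $t=1,\dots,\Delta$. For each of the $m=rk^\Delta$ choices, include the node
$$
(m\Delta)^{-1/2}\,\eta\Big(\Big\langle\sum_{t=1}^\Delta x_t,\ x\Big\rangle-\cos(2\pi/q)\Big).
$$
On the support of $P$, this node equals $\kappa(m\Delta)^{-1/2}$ at the $\Delta$ chosen points and vanishes elsewhere. Give every node the output weight $m^{-1/2}$. Property 1 then holds.

Each point of $Z_\sigma$ activates $k^{\Delta-1}$ nodes, so the output is
$$
f_\sigma=\sqrt{2\mu}\,\mathbf 1_{Z_\sigma},\qquad \mu=\frac{2\kappa^2}{\Delta q^2}\ge\frac{2}{\Delta(rk)^6}.
$$

**The spectrum.** In the orthonormal basis of normalized point indicators, $T_\phi$ is block diagonal, with one nonzero block for each group number. Write $\mathbf J_s$ for the $s\times s$ matrix of ones. Since the choices on different circles are independent, each block equals
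$$
\frac{\kappa^2}{r\Delta^2q}\Big[k^{-2}\mathbf J_{\Delta k}+\bigoplus_{t=1}^{\Delta}\big(k^{-1}I_k-k^{-2}\mathbf J_k\big)\Big].
$$
The nonzero eigenvalues of the bracket are $\Delta/k$ once and $1/k$ with multiplicity $\Delta(k-1)$. This gives property 2.

**Separation.** By the Gilbert–Varshamov bound, there are at least $\exp(r\Delta k/8)$ words with pairwise relative Hamming distance at least $1/4$. For two such words, $Z_\sigma$ and $Z_{\sigma'}$ differ on a set of probability at least $1/4$. This gives property 3.

For the last claim, the divergence of one labeled example from an example with a uniformly random label is at most $\|f_\sigma\|^2=\mu$. An estimator with risk at most $\mu/16$ identifies $\sigma$ with probability at least $1/2$, by Markov's inequality. Fano's inequality then gives $n\mu+\log2\ge r\Delta k/16$. ∎

### E.2 Proof of Theorem 5

**Part (i).** Split the coordinates into $k^4$ blocks of size $10k^4$. Let $J$ contain one coordinate from each block. Under the distribution indexed by $J$, the label $y$ is a uniform sign. Given $y$, the coordinates are independent signs, with mean $y/\sqrt k$ on $J$ and mean zero elsewhere.

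Put $\alpha=k^{-3/2}$ and take $\zeta^{(1)}(x)=\alpha x$ and $W^{(1)}=0$. Let $b_j^{(1)}=\alpha$ for $j\in J$, and $b_j^{(1)}=-\alpha$ otherwise. Then $\phi_j=\alpha(1+x_j)$ on $J$, and the other nodes vanish. The output
$$
f=k^{-2}\sum_{j\in J}\phi_j-\sqrt k=k^{-7/2}\sum_{j\in J}x_j
$$
has a unit weight vector. Given $y$, it has mean $y$ and variance at most $k^{-3}$.

The covariance of the active nodes is $k^{-3}[(1+1/k)\mathbf J_{k^4}+(1-1/k)I]$. It has one eigenvalue above $1$ and $k^4-1$ eigenvalues equal to $k^{-3}(1-1/k)$. This gives the claims on $N_1$ and $N_2$.

Apply Theorem 3(ii) with
$$
(\lambda_1,r_1,R_1)=(d,\,0,\,(kd)^{-1/2}),\qquad(\lambda_2,r_2,R_2)=(1/k,\,2,\,1).
$$
Here $B$ is polynomial in $k$, $\delta^2=16/k$ and $H\le C\log^8k$. Both $\mathrm E(y-f^{\rm o})^2$ and $\|f-f^{\rm o}\|^2$ are at most $k^{-3}$. The classification error of the sign of $\check f$ is at most its squared error, which proves the second claim.

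For the lower bounds, let $P_0$ make all the coordinates and the label independent uniform signs. Every classifier has error $1/2$ under $P_0$. A distribution at $\chi^2$-divergence at most $1/4$ from $P_0$ is at total variation distance at most $1/4$, and so forces error at least $1/4$.

The likelihood ratio of one example is $\prod_{j\in J}(1+yx_j/\sqrt k)$. For the label and any $s\le k/5$ coordinates, we therefore have
$$
\chi^2\le(1+1/k)^s-1\le e^{1/5}-1<1/4 .
$$
This proves the third claim.

For the fourth, choose $J$ uniformly at random, and let $J'$ be an independent copy. The joint law of at most $k$ labeled examples, including the test example, satisfies
$$
1+\chi^2\le\mathrm E\,(1+1/k)^{k|J\cap J'|}\le\Big(1+\frac{e-1}{10k^4}\Big)^{k^4}<\frac54 ,
$$
where the divergence is taken from the corresponding power of $P_0$. Hence the error of any learner, averaged over $J$, is at least $1/4$.

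**Part (ii).** Let $x_0=(0,0,1)$, and let $x_1,\dots,x_m$ be equally spaced on the equator. Let $P$ be uniform on these $m+1$ points. Take
$$
\phi_j(x)=(2m)^{-1/2}\,\eta\big(\langle x_0+x_j,x\rangle-\cos(2\pi/m)\big),\qquad f=m^{-1/2}\sum_{j=1}^m\phi_j .
$$
Let $e_0,\dots,e_m$ be the normalized point indicators. Then $\phi_j=\sqrt u\,(e_0+e_j)$, where
$$
u=\frac{(1-\cos(2\pi/m))^2}{2m(m+1)}\ge m^{-6}.
$$
The covariance is $u(I+\mathbf J_m)$. At $\lambda=u\sqrt m$, this gives $N_2(\lambda)\le1+(m-1)/m\le2$.

Let $J$ be a set of $s\le m/2$ nodes. The vector $e_0-\sum_{j\in J}e_j$ is orthogonal to all of them. It has squared norm $s+1$, and its inner product with $f$ is $\sqrt{u/m}\,(m-s)$. The squared distance from $f$ to the span of these nodes is therefore at least
$$
\frac{u(m-s)^2}{m(s+1)}\ge\frac{\lambda\sqrt m}{4(s+1)} . \qquad\blacksquare
$$
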